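\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\fin}{\mathit{fin}}
\newcommand{\infi}{\mathit{inf}}
\newcommand{\dive}{\mathit{div}}
\newcommand{\fair}{\mathit{fair}}
\newcommand{\dead}{\mathit{dead}}
\newcommand{\ready}{\mathit{ready}}
\newcommand{\done}{\mathit{done}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\EF}{E\mathcal{F}}
\newcommand{\AG}{A\mathcal{G}}
\newcommand{\Clear}{\mathsf{Clear}}
\newcommand{\Flip}{\mathsf{Flip}}

\title{Timed Systems with Conjunctive Guards:\\
Optimal Linear-Time Cutoffs, and Branching-Time Cutoffs for Integer Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the cutoff theorem of Spalazzi and Spegni for networks of timed
automata with conjunctive guards. That theorem concerns formulae with one path
quantifier, and assumes that initial locations block neither moves nor time.
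Under the same assumption we lower its cutoff $2|U|+1$ to $1$ for the
quantifier $E$ and to $2|U|-1$ for $A$, where $|U|\ge 2$ is the number of
locations; both values are optimal for arbitrary trace properties. Our main
result is a cutoff theorem for a branching-time logic. It allows arbitrary
nesting of timed reachability, negation and process quantifiers, as well as
deadlock and fairness, but no nesting on the left of an until. It needs no
assumption on initial locations, and applies to templates that reset clocks only
at integer times, which include all untimed templates. The cutoff is doubly
exponential in the number of local states, and this cannot be avoided.
Parameterized model checking for this logic is \textsc{expspace}-complete
without clocks and \textsc{2-expspace}-complete with integer resets. With
unrestricted resets it is undecidable, already for one controller and any
number of one-clock processes.
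\end{abstract}

\section{Introduction}

A distributed real-time protocol is meant to be correct however many processes
run it, while a model checker examines one system at a time. A cutoff theorem
bridges this gap: it gives a size beyond which no new counterexample appears.

Spalazzi and Spegni \cite{SS14} proved such a theorem for timed automata
$U_1,\dots,U_k$ that communicate by conjunctive guards, that is, by testing that
all other processes are in a given set of locations. Their specifications have
the form $\bigwedge_{\bar\imath}Q\,\Phi(\bar\imath)$, with a single path
quantifier $Q$ and a linear-time formula $\Phi$. For $Q\in\{A,E\}$ the cutoff of
an observed template is $2|U_l|+1$. Initial locations must be \emph{neutral}:
they satisfy every guard and carry no invariant.

Many requirements do not have this form. For example, the formula
\[
\AG\;\EF_{\le 10}\bigwedge_i \mathit{idle}(i)
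\]
says that, whatever has happened, all processes can be brought to rest within
ten time units. It nests two path quantifiers, and the inner one speaks about
the whole population. The usual way to prove a cutoff is to delete processes or
to add idle ones, and neither operation need preserve such formulae.

Our main result (Theorem~\ref{th:branching}) is a cutoff theorem for a class of
formulae that contains this example, the \emph{regular flat} formulae. Suppose
that the templates reset their clocks only at integer times. Then for each such
formula $\phi$ one can compute $c$ such that, for all $n_1,\dots,n_k$,
\[
(U_1,\dots,U_k)^{(n_1,\dots,n_k)}\models\phi
\quad\textit{iff}\quad
(U_1,\dots,U_k)^{(\min(n_1,c),\dots,\min(n_k,c))}\models\phi .
\]
Initial locations need not be neutral. The proof views a computation as a flow
of processes, and shows that a large enough flow can be made arbitrarily large
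by repeating parts of the computation.

There are two further contributions. For the formulae of \cite{SS14}, with
unrestricted resets, we give cutoffs that are optimal for arbitrary trace
properties, and remove neutrality for the universal quantifiers
(Theorem~\ref{th:linear}). We also determine the limits of the main result: its
doubly exponential cutoff is necessary, the resulting algorithm matches
complexity lower bounds, and without the condition on resets no cutoff can be
computed (Theorems~\ref{th:decidability}--\ref{th:undecidable}).

\section{Related Work}

\textbf{Cutoffs for Guarded Systems.}
Conjunctive guards and their first cutoffs are due to Emerson and Kahlon
\cite{EK00}, who later studied decidability for combinations of communication
primitives \cite{EK03}. For untimed systems with neutral initial states,
Au{\ss}erlechner, Jacobs and Khalimov \cite{AJK16} give the cutoff $h+1$ for
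linear-time properties of $h$ processes and $2|U|-2$ for global deadlock. They
treat fairness for runs in which processes keep returning to their initial
state. Jacobs and Sakr \cite{JS18} refine these bounds, for instance by
discounting states that block no guard. The timed theorem is from \cite{SS14};
see also \cite{SS20}. Theorem~\ref{th:linear} uses the deletion argument of
these papers. None of them treats nested path quantifiers, and to our knowledge
Theorem~\ref{th:branching} is new also for untimed systems.

\noindent\textbf{Other Parameterized Networks.}
Timed networks with disjunctive guards are analysed in \cite{AEJK24,AJKS25}.
With rendezvous, branching-time properties are undecidable even without clocks
\cite{AKRSV18}. Esparza, Raskin and Weil-Kennedy \cite{ERW19} show that in
immediate observation nets reachability preserves sets defined by counting up
to a threshold. Our Truncation Lemma is a statement of the same kind for
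conjunctive guards.

\noindent\textbf{Sequential Flows.}
Colcombet, Fijalkow and Ohlmann \cite{CFO21} introduced sequential flows in
order to control random populations. They proved that the set of configurations
from which a downward closed set is reachable can be computed. Gimbert, Mascle
and Totzke \cite{GMT25} introduced the flow semigroup and its operation
$e^\sharp$, and bounded finite optimal flows by an exponential. They also treat
regular constraints and several sources and targets. Our Pumping Lemma is a
variant of their results and uses their semigroup; we prove it in the form that
we need. What we add is a doubly exponential threshold for the whole
reachability relation, in which some groups of processes have exact sizes, and
its use for temporal logic. The induction that gives this threshold is in the
style of Rackoff \cite{Rac78}.

\noindent\textbf{Lower Bounds.}
Our counters follow Lipton's squaring construction \cite{Lip76}. The difference
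is that a conjunctive guard cannot check that a process has moved, so we infer
this by counting those that have not. We also use three known ideas: clocks can
act as registers \cite{FHL16}, two clocks can link processes into lists
\cite{ADM04}, and conjunctive guards correspond to blocking receives
\cite{EJ26}.

\section{Parameterized Networks of Timed Automata}

A \emph{clock constraint} is a Boolean combination of comparisons $x\sim c$ and
$x\sim y$, where $x,y$ are clocks and ${\sim}\in\{<,\le,=,\ge,>\}$. By rescaling
time we assume that all constants are natural numbers. They are written in
binary.

\begin{definition}[\bf Template]
A template $U_l$, $l\in[1,k]$, has a finite set $S_l$ of locations, an initial
location $\hat s_l$, finitely many clocks, a clock constraint for each location
(its invariant), and finitely many transitions $(s,g,r,\gamma,s')$. Here
$s,s'\in S_l$, $g$ is a clock constraint, $r$ is a set of clocks, and the
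\emph{guard} $\gamma$ is a subset of the disjoint union
$S=S_1\cup\dots\cup S_k$. The invariant of $\hat s_l$ holds when all clocks are
$0$. We write $|U_l|=|S_l|$.
\end{definition}

A location is \emph{neutral} if it belongs to every guard and its invariant is
$\top$. The model of \cite{SS14} is the case in which every $\hat s_l$ is
neutral. We assume this only where we say so.

\begin{definition}[\bf PNTA]
For $\bar n=(n_1,\dots,n_k)\in\mathbb N^k$, the network
$(U_1,\dots,U_k)^{\bar n}$ has $n_l\ge0$ processes of template $U_l$. A
configuration gives each process a location and real clock values that satisfy
its invariant. Initially all locations are initial and all clocks are $0$.
There are two kinds of steps.
\begin{itemize}
\item A \emph{delay} $d>0$ adds $d$ to all clocks. All invariants must hold
throughout.
\item A \emph{move} of one process along $(s,g,r,\gamma,s')$ requires that it is
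in $s$, that its clocks satisfy $g$, and that every other process is in a
location of $\gamma$. It resets the clocks in $r$ and enters $s'$, whose
invariant must hold.
\end{itemize}
\end{definition}

A \emph{computation} is a finite or infinite sequence of steps. It is
\emph{deadlocked} if it ends in a configuration that allows no step. It is
\emph{divergent} if its delays have infinite sum, and \emph{fair} if moreover
every process moves infinitely often.

\begin{definition}[\bf Integer Resets \cite{SPKM08}]
A template is \emph{integer-reset} if every transition that resets a clock has a
clock constraint of the form $x=c\wedge g$.
\end{definition}

Time remains dense, and moves without resets may happen at any instant.
Templates without clocks are integer-reset. A template that is meant to move
only at integer times can be put in this form with one more clock, of period
$1$.

In a network of integer-reset templates all clocks have the same fractional part
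$\theta$, that of the elapsed time. For such networks we consider only
configurations with this property, and regard $\theta$ as part of the
configuration. Let $K$ be the largest constant in the templates. The \emph{local
state} of a process consists of its location, the number
$\min(\lfloor x\rfloor,K+1)$ for each of its clocks $x$, and the order among its
clocks. Together with the truth value of $\theta=0$, it determines which clock
constraints hold and which local state results from a move. It also determines
the local state at the next integer time. We write $q$ for the total number of
local states. It equals $|S|$ if there are no clocks, and is at most exponential
in the size of the templates.

\section{A Temporal Logic for PNTA}

Let $\bar\imath$ be a tuple of processes. The \emph{trace} of a computation on
$\bar\imath$ lists the locations in which these processes start and then, in
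order, all delays and all moves of these processes. A move is recorded by its
transition and by the positions of $\bar\imath$ that name the mover. A
\emph{property} is a set of traces. Each linear-time formula $\Phi(\bar\imath)$
of \cite{SS14} defines a property, since the trace determines where the
processes $\bar\imath$ are at each instant.

\begin{definition}[\bf Flat Formulae]
Let $i,j$ be variables, each ranging over the processes of one template, let
$s\in S$, and let $P$ be a property. Flat formulae are given by
\[
\begin{array}{rcl}
\phi&::=&\top\mid s(i)\mid i=j\mid\dead\mid\neg\phi\mid\phi\wedge\phi
\mid\bigvee_i\phi\mid{}\\[2pt]
&&E_\fin[P(\bar\imath)]\,\phi\mid E_\dive[P(\bar\imath)]
\mid E_\fair[P(\bar\imath)].
\end{array}
\]
They are evaluated at a configuration, under an assignment of processes to
variables. The atom $s(i)$ says that $i$ is in $s$, and $\dead$ says that no
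step is possible. The formula $E_\fin[P(\bar\imath)]\,\phi$ holds if some finite
computation from the configuration has its trace on $\bar\imath$ in $P$ and ends
in a configuration that satisfies $\phi$. The last two formulae hold if some
divergent, respectively fair, computation has its trace in $P$.
\end{definition}

An \emph{observer} is a nondeterministic timed automaton, with silent
transitions and unrestricted resets, that reads a trace. It starts with its
clocks at $0$, in a location determined by the starting locations. It accepts a
finite trace if it can end in an accepting location, and a divergent one if it
can be in accepting locations at arbitrarily late times. A flat formula is
\emph{regular} if its properties are given by observers, which count towards its
size.

Regular flat formulae include $\EF_{\sim c}\,\phi$ and $\AG_{\sim c}\,\phi$ for
any regular flat $\phi$. They include $E(\beta\,\mathcal U_{\sim c}\,\phi)$ when
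$\beta$ is a Boolean combination of atoms $s(i)$. These operators look at every
configuration visited, even for zero time. MITL properties of divergent
computations also have observers \cite{AFH96}.

The six path quantifiers of \cite{SS14} are obtained as follows. We write
$E_\fin[P]$ for $E_\fin[P]\top$. The formula $E_\infi[P]$ says that some
infinite computation, divergent or not, has its trace in $P$. The formula $E[P]$
means $E_\infi[P]\vee E_\fin[P]\,\dead$. Each quantifier $A_*$ is the dual of
$E_*$.

A network satisfies a closed formula if its initial configuration does. As in
\cite{SS14}, a tuple $\bar c$ is a \emph{cutoff} for $\phi$ if $\phi$ holds in
all networks whenever it holds in those with $\bar n\le\bar c$.

\section{Cutoff Theorems for PNTA with Conjunctive Guards}

Call a flat formula \emph{hereditary} if it is built from $\top$, $s(i)$, $i=j$
and their negations by $\wedge$, $\vee$, $\bigwedge_i$, $E_\fin$, $E_\dive$ and
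$E_\fair$. Let $u_l$ be the number of locations of $U_l$ that are not neutral.

\begin{theorem}[\bf Optimal Conjunctive Cutoff Theorem]
\label{th:linear}
Let $U_1,\dots,U_k$ be any templates and $P$ any property. Let
$\phi=\bigwedge_{\bar\imath}Q[P(\bar\imath)]$, where $\bar\imath$ ranges over
tuples of distinct processes, $h_l$ of them of template $U_l$. The following
are cutoffs for $\phi$.
\begin{enumerate}
\item[(i)] $c_l=h_l$, if $Q\in\{A_\fin,A_\dive,A_\fair\}$. This is also a cutoff
for $\bigwedge_{\bar\imath}\neg\psi(\bar\imath)$ whenever $\psi$ is hereditary.
\item[(ii)] $c_l=h_l+1$, if $Q=A_\infi$.
\item[(iii)] $c_l=h_l+\max(1,2u_l)$, if $Q=A$.
\item[(iv)] $c_l=h_l$, if $Q\in\{E,E_\infi,E_\fin,E_\dive\}$ and the initial
locations are neutral.
\end{enumerate}
None of the four expressions can be lowered, even for neutral initial locations.
\end{theorem}

In the setting of \cite{SS14} we have $h_l\le1$ and $u_l\le|U_l|-1$. For
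$|U_l|\ge2$ the cutoff $2|U_l|+1$ thus becomes at most $2|U_l|-1$ for $A$, and
it becomes $1$ for $E$.

\begin{theorem}[\bf Branching Cutoff Theorem]
\label{th:branching}
Let $U_1,\dots,U_k$ be integer-reset templates with $q$ local states, and let
$\phi$ be a closed regular flat formula. Let $N$ be the total size of the
templates and of $\phi$. One can compute $c$ with
\[
\log c\;\le\;2^{q^{O(1)}}\cdot N^{O(1)}
\]
such that, for every $\bar n$, the network of size $\bar n$ satisfies $\phi$ iff
the network of size $(\min(n_1,c),\dots,\min(n_k,c))$ does.
\end{theorem}

Theorem~\ref{th:linear} needs only a \emph{Monotonicity Lemma}.
Theorem~\ref{th:branching} takes three steps. The \emph{Pumping Lemma} makes
large flows of processes arbitrarily large. The \emph{Bounding Lemma} does so
while keeping small groups of processes exactly as they are. The
\emph{Truncation Lemma} lifts this from reachability to formulae.

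\subsection{Deleting and Adding Processes}

\begin{lemma}[\bf Monotonicity Lemma]
\label{lem:mono}
Deleting some processes and their moves from a computation gives a computation
of the smaller network. This preserves divergence, fairness, and the traces on
the remaining processes. If the initial locations are neutral, adding processes
that stay in them also gives a computation, with the same traces on the old
processes.
\end{lemma}
\begin{proof}
A step imposes a separate condition on each process: a delay through its
invariant, and a move through the guard. Deletion removes conditions, and a
process in a neutral location meets all those imposed on it. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:linear}]
Call the processes of $\bar\imath$ \emph{observed}.

(i) By Lemma~\ref{lem:mono} and induction, a hereditary formula remains true
when processes not named by its free variables are deleted. So a violation
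survives the deletion of all unobserved processes. The negations of the three
quantifiers listed give hereditary formulae.

(ii) Given an infinite violating computation, keep the observed processes. If
there are only finitely many delays, keep also one process that moves infinitely
often. The result is infinite and has the same trace.

(iii) Infinite violations are handled as in (ii). Given a deadlocked one, keep
the observed processes. For each non-neutral location, keep also two of the
unobserved processes that end in it, or all of them if there are fewer. Since no
delay is possible at the end, some single process has an invariant that allows
no positive delay. Its location is not neutral, so we can choose it to be among
those kept. Delays then remain impossible. Each kept process sees the same
non-neutral locations occupied by other processes as before, so its moves remain
disabled. The smaller computation is therefore deadlocked, with the same trace.

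(iv) Suppose that $\phi$ holds for $\bar n=\bar h$. If $\bar n\not\ge\bar h$, it
holds vacuously. If $\bar n\ge\bar h$, by symmetry it suffices to add idle
processes to a witness. Lemma~\ref{lem:mono} settles all cases except a
deadlocked witness for $E$, where the new processes may be able to move at the
end. In that case extend the computation until it is deadlocked, or forever. An
old process still prevents every delay, and the old processes are still disabled
by their clocks or by one another. So only new processes move, and the trace is
unchanged.

We turn to optimality. For (i) and (iv), take $P=\emptyset$ and clock-free
templates with an unguarded self-loop on the initial location. Then $\phi$ fails
exactly when $\bar n\ge\bar h$. For (ii), and for (iii) with $u_l=0$, let the
self-loop of $U_l$ be the only transition, and let $P$ be the set of infinite
traces. A violation exists exactly when there is also an unobserved process of
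$U_l$.

For (iii) with $u_l\ge1$, give each template $U_j$ a clock $x$ that is never
reset, and $u_j$ non-initial locations with invariant $x\le1$. At $x=0$ a
process may move from its initial location to any of these. For every
non-initial $s'\in S$, it may return at $x=1$ with guard $S\setminus\{s'\}$. Let
$P$ contain all traces except the finite ones with no moves and total delay $1$.
Each process moves at most twice, so a violating computation is deadlocked at
time $1$. Some process is then in a non-initial location. As it is disabled,
every non-initial $s'$ is occupied by another process. Applying this to an
occupant of $s'$ shows that $s'$ is occupied twice. Conversely, putting two
unobserved processes in every such location gives a violation. So $\phi$ fails
exactly when $n_j\ge h_j+2u_j$ for all $j$. \qed
\end{proof}

\subsection{Flows of Processes}

\begin{definition}[\bf Flow System]
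A flow system has a set $V$ of $v$ states and a finite directed multigraph with
$m$ vertices, whose edges are labelled by matrices in
$M=\{0,1,\omega\}^{V\times V}$. A finite set of \emph{tokens} follows a path
labelled $a_1\cdots a_t$ if each token is given states $p_0,\dots,p_t$ such that,
for all $j,p,r$, at most $a_j(p,r)$ tokens have $(p_{j-1},p_j)=(p,r)$. The value
$\omega$ imposes no bound. The \emph{transfer matrix} $X$ counts in $X(p,r)$ the
tokens with $p_0=p$ and $p_t=r$.
\end{definition}

Let $R(g,g')$ be the set of transfer matrices along paths from vertex $g$ to
vertex $g'$. It is downward closed. For a path $w$, let $\val_w(p,r)$ be the
supremum of the numbers of tokens that can follow $w$ from $p$ to $r$. This is a
maximum flow in a layered network. By the integral flow theorem, a fractional
flow of integer value $H$ in that network implies $\val_w(p,r)\ge H$.

We use Simon's factorization forest theorem \cite{Sim90}: every nonempty word
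over a finite monoid $M$ is the sequence of leaves of a tree of height at most
$9|M|$, in which each inner node carries the product of its children, and the
children of any node with more than two children all carry the same idempotent.

Put $F(m,v)=\bigl((m+1)v^2\bigr)^{10\cdot 9^{v^2}}$. It will matter that the
exponent does not depend on $m$.

\begin{lemma}[\bf Pumping Lemma]
\label{lem:pump}
For every path $w$ and every $H\in\mathbb N$ there is a path $w'$ with the same
ends such that $\val_{w'}(p,r)\ge H$ for all $p,r$ with $\val_w(p,r)>F(m,v)$.
\end{lemma}
\begin{proof}
The set $M$ is a monoid under $(aa')(p,r)=\max_s\min(a(p,s),a'(s,r))$. Put
$\mu=|M|=3^{v^2}$ and $\kappa=(m+1)v^2$. For $a\in M$ and $b\ge1$, say that a
path $w$ has the \emph{certificate} $(a,b)$, with \emph{bound} $b$, if:
\begin{itemize}
\item[(U)] $\val_w(p,r)=0$ when $a(p,r)=0$, and $\val_w(p,r)\le b$ when
$a(p,r)=1$;
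\item[(L)] for every $H\ge1$, some path $w'$ with the same ends has
$\val_{w'}\ge\min(a,H)$ in every entry.
\end{itemize}
The bound of a certificate can always be increased. An edge labelled $a$ has the
certificate $(a,1)$, and so has an empty path when $a$ is the identity. It
suffices to give every path a certificate with bound $F(m,v)$.

\smallskip\noindent\emph{Products.}
If consecutive paths $w_1,\dots,w_t$ have certificates $(a_j,b)$, their
concatenation has the certificate $(a_1\cdots a_t,\,tv^2b)$. For (L),
concatenate the paths given by (L). For (U), note that a token crosses each
$w_j$ by a nonzero entry of $a_j$. If the product has entry $1$ at $(p,r)$, then
a token going from $p$ to $r$ crosses some $w_j$ by an entry $1$. There are at
most $tv^2$ such entries, and each carries at most $b$ tokens.

\smallskip\noindent\emph{The operation $\sharp$.}
Let $e\in M$ be idempotent. Let $\Omega\subseteq\Theta$ be the relations formed
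by its entries $\omega$ and by its nonzero entries. Then $\Omega\Omega=\Omega$
and $\Theta\Theta=\Theta$, so $\Omega\subseteq\Omega\Theta\Omega\subseteq\Theta$.
Following \cite{GMT25}, let $e^\sharp$ be $\omega$ on $\Omega\Theta\Omega$, be
$1$ on the rest of $\Theta$, and be $0$ elsewhere. Then $f=e^\sharp$ satisfies
$ef=fe=f$. It is idempotent, because
$\Omega\Theta\Omega\Theta\Omega=\Omega\Theta\Omega$.

If $f\ne e$, then $MfM\subsetneq MeM$. Indeed, $e=xfy$ would make
$z\mapsto fyzxf$ an injection of $eMe$ into $fMf$. But $fMf$ is a subset of
$eMe$ that misses $e$.

\smallskip\noindent\emph{Iterations.}
Suppose that $t\ge m+2$ consecutive paths all have the certificate $(e,b)$, with
$e$ idempotent. We claim that their concatenation has the certificate
$(e^\sharp,2vb)$.

For (U), zero entries are treated as for products. A token that crosses both the
first and the last piece by entries $\omega$ has its endpoints in
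$\Omega\Theta\Omega$. So if $e^\sharp(p,r)=1$, each token going from $p$ to $r$
crosses one of these two pieces by an entry $1$. At most $2vb$ tokens do so.

For (L), two of the $t+1$ vertices that delimit the pieces coincide. By
repeating the pieces between them we get a path with the same ends and at least
$v^2H+2$ pieces. Replace each piece by a path with $\val\ge\min(e,v^2H)$. As for
products, the result has value at least $1$ on $\Theta$.

Now let $(p,p')\in\Omega$, $(p',r')\in\Theta$ and $(r',r)\in\Omega$. For
$j=1,\dots,v^2H$ consider the following itinerary, which exists because
$\Omega\Omega=\Omega$. It goes from $p$ to $p'$ by entries $\omega$ in the first
$j$ pieces, to $r'$ in piece $j+1$, and to $r$ by entries $\omega$ in the
remaining pieces. In any one piece, these itineraries use each entry $\omega$ at
most $v^2H$ times and each entry $1$ at most once. So the demand of each single
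entry can be routed through that piece. There are at most $v^2$ entries, hence
the sum of these routings, divided by $v^2$, respects all capacities. This is a
fractional flow of value $H$ from $p$ to $r$, which proves (L).

\smallskip\noindent\emph{Descent.}
The sets $I_s=\{a:|MaM|\le s\}$ are closed under multiplication by $M$ on both
sides, with $I_\mu=M$ and $I_0=\emptyset$. For $s=\mu,\dots,0$ we construct a
factorization $w=w_1\cdots w_t\,z$ in which each $w_j$ has a certificate
$(a_j,b)$ with $a_j\in I_s$, and $z$ has some certificate with bound $b$. For
$s=\mu$, take the edges of $w$, the empty path $z$, and $b=1$.

To pass from $s$ to $s-1$, put $b'=\kappa^{9\mu}b$. A \emph{block} is a nonempty
sequence of consecutive pieces $w_j$. It is \emph{low} if it has a certificate
$(a,b')$ with $a\in I_{s-1}$.

A block with no low sub-block has a certificate with bound $b'$. To see this,
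take Simon's tree for its word of matrices. We show by induction that the block
below a node of height $\eta$ that carries $a$ has the certificate
$(a,\kappa^\eta b)$. For at most $m+1$ children this is the product rule. For
more children, all carry an idempotent $e\in I_s$, and the iteration rule gives
$(e^\sharp,\kappa^\eta b)$. Here $e^\sharp=e$, since otherwise
$e^\sharp\in I_{s-1}$ and this sub-block would be low.

Now repeatedly cut off the shortest prefix of $w_1\cdots w_t$ that contains a
low block. Such a prefix consists of a possibly empty part with no low sub-block,
followed by a low block. By the product rule it has a certificate
$(a,\kappa b')$ with $a\in I_{s-1}$. What remains at the end has no low
sub-block. We merge it with $z$, again with bound $\kappa b'$.

Each stage multiplies $b$ by $\kappa^{9\mu+1}$. At $s=0$ there are no pieces, so
$w=z$ has a certificate with bound $\kappa^{\mu(9\mu+1)}\le F(m,v)$. \qed
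\end{proof}

For vectors or matrices of natural numbers, write $X\equiv_T X'$ if
$\min(X,T)=\min(X',T)$ in every entry.

\begin{lemma}[\bf Bounding Lemma]
\label{lem:bound}
From $m$ and $v$ one can compute $B$, with $\log B\le2^{O(v^8)}\log(2m)$, such
that in every flow system with $m$ vertices and $v$ states:
\begin{enumerate}
\item[(i)] if $X\in R(g,g')$ and $X'\equiv_B X$, then $X'\in R(g,g')$;
\item[(ii)] if $X\in R(g,g')$ has row sums $\rho$ and column sums $\sigma$, and
$\rho'\equiv_{vT}\rho$ for some $T\ge B$, then some $X'\in R(g,g')$ has row sums
$\rho'$ and column sums $\sigma'\equiv_T\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\[
b_0=1,\qquad b_{j+1}=1+F\bigl(m(vb_j)^{v^2},\,v^3\bigr),\qquad B=b_{v^2+1}.
\]
The sequence is increasing, and
$\log(2mb_{j+1})\le2^{O(v^6)}\log(2mb_j)$. This gives the bound on $B$.

(i) The matrix $X$ has $v^2$ entries, so for some $j\le v^2$ none lies in
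$[b_j,b_{j+1})$. Let $\Delta$ be the set of pairs with $X(p,r)\ge b_{j+1}$.
Outside $\Delta$ the matrices $X$ and $X'$ agree, so we may assume
$\Delta\ne\emptyset$. Fix a path and tokens that realize $X$. Call a token
\emph{small} if its pair of endpoints is not in $\Delta$. Fewer than $vb_j$
small tokens start in any one state.

We build a second flow system, in which the small tokens are part of the
vertices and each pair in $\Delta$ has its own copy of $V$. Its states are
$\Delta\times V$. Its vertices are the pairs $(g_1,Y)$, where $g_1$ is an old
vertex and the matrix $Y$, with entries below $vb_j$, counts the small tokens by
starting state and current state.

Consider an old edge from $g_1$ to $g_2$ labelled $a$. Give each entry $1$ of
$a$ one owner, which is either a pair in $\Delta$ or the set of small tokens.
Suppose that the small tokens can pass from $Y$ to $Y'$ using the entries
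$\omega$ and, at most once each, the entries that they own. For every such
choice we add an edge from $(g_1,Y)$ to $(g_2,Y')$. Its entry at
$((\delta,s),(\delta,s'))$ is $\omega$ if $a(s,s')=\omega$, and is $1$ if
$\delta$ owns $(s,s')$. All its other entries are $0$.

The new system has at most $m(vb_j)^{v^2}$ vertices and $v^3$ states. Lift the
fixed path to a path $w$ in it, by giving each entry $1$ that is used to the
group of the token that uses it. For every $\delta=(p,r)\in\Delta$ we have
$\val_w((\delta,p),(\delta,r))\ge b_{j+1}$. By Lemma~\ref{lem:pump}, one path
$w'$ with the same ends makes all these values at least the largest entry of
$X'$.

Project $w'$ to the old system. The small tokens can follow it with their
original transfer matrix, because this matrix is recorded in the last vertex.
For each $(p,r)\in\Delta$ a further $X'(p,r)$ tokens can follow it from $p$ to
$r$. No two of these groups share an entry $1$, so together they realize $X'$.

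(ii) If $\rho(p)<vT$, then $\rho'(p)=\rho(p)$ and we keep row $p$. Otherwise the
row has an entry that is at least $T$. Replace each entry $x$ of the row by
$\min(x,T)$. The sum is now at most $vT\le\rho'(p)$, and we add the difference
to an entry equal to $T$. This gives $X'\equiv_T X$ with row sums $\rho'$. Hence
$\sigma'\equiv_T\sigma$, and $X'\in R(g,g')$ by (i). \qed
\end{proof}

\subsection{From Flows to Formulae}

Fix templates and a formula $\phi$ as in Theorem~\ref{th:branching}, with
distinct bound variables. Under an assignment, call a process \emph{named} if it
is the value of a variable. Consider two configurations, possibly of different
networks, with assignments of the same variables of $\phi$. They are
\emph{$T$-equivalent} if:
\begin{itemize}
\item $\theta=0$ holds in both or in neither;
\item the same equalities between variables hold, and each variable has the same
local state in both;
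\item the vectors that count the unnamed processes in each local state are
related by $\equiv_T$.
\end{itemize}

\begin{lemma}[\bf Truncation Lemma]
\label{lem:trunc}
For each subformula $\psi$ of $\phi$ one can compute $T(\psi)$, with
$\log T(\psi)\le2^{q^{O(1)}}N^{O(1)}$, such that $T(\psi)$-equivalent
configurations agree on $\psi$.
\end{lemma}
\begin{proof}
We first describe the computations read by an observer as a flow system that
does not depend on the size of the network. Its states are the local states, and
its tokens are the unnamed processes. A vertex consists of the local states of
the named processes, a location of the observer, and a clock region \cite{AD94}
for the observer's clocks and $\theta$. Here $\theta$ is a clock that returns to
$0$ on reaching $1$.

For a guard $\gamma$, let $D_\gamma$ be the diagonal matrix with $\omega$ at the
local states whose location is in $\gamma$, and $0$ elsewhere. There are four
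kinds of edges. Each is present when the vertex satisfies the conditions that
the step imposes on the named processes and on the observer.
\begin{itemize}
\item A silent transition of the observer has label $D_S$.
\item A move of a named process with guard $\gamma$ has label $D_\gamma$. The
observer reads the move if it belongs to the trace.
\item A move of an unnamed process from local state $p$ to $p'$ with guard
$\gamma$ has label $D_\gamma$, with entry $(p,p')$ raised to $1$ if it was $0$.
The clock constraint and the target invariant are evaluated from $p$, $p'$ and
the vertex.
\item The passage of time to the next region has $\omega$ at $(p,p')$ if $p'$ is
the updated local state and satisfies its invariant in the new region, and has
$0$ elsewhere. We have $p'=p$ unless $\theta$ returns to $0$.
\end{itemize}
An edge of the third kind on which no token moves is an empty step. If one token
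moves, the matrix forces all others to stay in locations of $\gamma$. So a
computation with a run of the observer gives a path followed by the unnamed
processes. Conversely, such a path can be executed step by step from any
configuration that matches its first vertex and the starting states of its
tokens, since region equivalence is a time-abstract bisimulation \cite{AD94}.

For $E_\dive$ and $E_\fair$ we extend this system. With a fixed set of tokens
there are finitely many combinations of a vertex and a state for each token. So
an accepted divergent computation exists iff some reachable combination lies on
a cycle in which the observer visits an accepting location and $\theta$ returns
to $0$. For a fair computation, every process must also move in the cycle.

The extended system guesses the start of the cycle by an edge on which the vertex
and every token store a copy of their current values. From then on, flags in the
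vertex record the two events and the moves of named processes. A flag in each
token is set by its moves. A last edge leads to a new vertex $g_*$, provided
that the vertex equals its copy and has the required flags. Its label is
diagonal, with $\omega$ exactly at the token states that equal their copy and,
for $E_\fair$, have their flag set. Let $g$ be the starting vertex and $\rho$
the vector of counts of unnamed processes. The formula holds iff $R(g,g_*)$
contains a matrix with row sums $\rho$.

All these systems have at most $v=3q^2$ states and $2^{N^{O(1)}}$ vertices. Let
$B\ge2$ be the number given by Lemma~\ref{lem:bound} for these sizes. We define
$T(\psi)\ge B$ by induction.

For atoms take $B$. This suffices for $\dead$, which depends only on whether
$\theta=0$ and on which local states occur at least once or at least twice. For
Boolean connectives take the maximum.

For $\bigvee_i\psi$ take $T(\psi)+1$. A named witness is matched by the process
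with the same name. An unnamed witness is matched by an unnamed process in the
same local state, and the remaining counts agree up to $T(\psi)$.

For $E_\fin[P]\,\psi$ take $vT(\psi)$. Equivalent configurations have the same
starting vertex $g$. A witness from the first gives a matrix in $R(g,g')$, where
the observer accepts in $g'$. Lemma~\ref{lem:bound}(ii) gives a matrix in
$R(g,g')$ whose row sums are the counts of the second configuration, and hence
an accepted computation from there. The two final configurations are
$T(\psi)$-equivalent, so both satisfy $\psi$.

For $E_\dive[P]$ and $E_\fair[P]$ take $vB$, and apply
Lemma~\ref{lem:bound}(ii) to $R(g,g_*)$.

In all cases $T(\psi)\le(v+1)^NB$, which gives the stated bound. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:branching}]
Take $c=T(\phi)$. The initial configurations of the two networks, with the empty
assignment, are $c$-equivalent. \qed
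\end{proof}

The lower bounds below use the fixed formula
\[
\phi_0=\bigwedge_i\AG\bigl(\ready(i)\to\EF\,\done(i)\bigr),
\]
where $i$ ranges over the processes of $U_1$.

\begin{theorem}[\bf Decidability Theorem]
\label{th:decidability}
Deciding whether a closed regular flat formula holds in all networks of given
templates is:
\begin{itemize}
\item \textsc{expspace}-complete for templates without clocks;
\item \textsc{2-expspace}-complete for integer-reset templates;
\item undecidable for arbitrary templates.
\end{itemize}
The lower bounds hold for $\phi_0$ and two templates with neutral initial
locations.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:branching} it suffices to check the networks with all
$n_l\le c$. Represent a configuration by the truth value of $\theta=0$, the
local states of the named processes, and the counts of the others in binary.
Evaluate the formula recursively. Each path quantifier is a reachability
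question in a flow system of Lemma~\ref{lem:trunc}, on pairs of a vertex and a
vector of counts. By Savitch's theorem the whole evaluation takes space
polynomial in $N$, $q$ and $\log c$. We have $q\le N$ without clocks, and
$q\le2^{N^{O(1)}}$ in general. This gives the upper bounds. The lower bounds are
proved in the next section. \qed
\end{proof}

\section{Limits of the Branching Cutoff Theorem}

We describe the constructions as \emph{programs}. A program has one
\emph{controller} and any number of identical \emph{workers}. Each is a finite
automaton with finitely many registers, initially $0$. In one step the
controller broadcasts a letter and a datum $d\in(0,1)$. The controller and every
worker then take a transition with that letter. A transition may compare $d$
with the automaton's own registers and then store $d$ in some of them. A worker
with no applicable transition \emph{blocks} the step. Some worker transitions
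are \emph{exclusive}: in each step at most one worker takes such a transition.
Unless we say otherwise, a worker ignores a letter by taking a self-loop.

\begin{lemma}[\bf Simulation Lemma]
\label{lem:sim}
From a program one can build in polynomial time templates $U_1,U_2$ with neutral
initial locations and the following properties. In a network with $n_1\ge1$, at
most one process of $U_1$ ever moves. The reachable configurations in which it
is in a controller state represent exactly the reachable configurations of the
program with at most $n_2$ workers. From each of them, the network reaches
representatives of exactly those configurations that the program reaches.

The number of locations is linear in the number of states and controller
transitions. The template $U_2$ has one clock per worker register. If there are
no registers, neither template has clocks.
\end{lemma}
\begin{proof}
No transition enters an initial location. A process of $U_1$ may leave its
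initial location, for a location $\mathit{join}$, only if all other processes
are in their initial locations. It then acts as the controller, and no other
process of $U_1$ can start. If a process of $U_2$ moves first, no controller
ever starts. The guard ``the controller is in $s$'' excludes all non-initial
locations of $U_1$ other than $s$. While the controller is in $\mathit{join}$,
processes of $U_2$ may enter the worker's starting state. The controller then
enters its own starting state, and the remaining processes never move.

A controller transition $t$ from $s$ to $s'$ becomes a path
$s\to t_1\to t_2\to s'$. Each worker state $r$ has two more copies, $r'$ and
$r''$. While the controller is in $t_1$, a worker executes a transition with the
letter of $t$ and target $r$ by entering $r'$. If the transition is exclusive it
enters $r''$ instead, with a guard that excludes all doubly primed locations.
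The guard of $t_1\to t_2$ excludes the unprimed worker states, so every worker
must have responded. While the controller is in $t_2$, workers drop their
primes. The guard of $t_2\to s'$ excludes all primed and doubly primed
locations.

Suppose now that there are registers. The controller gets a clock $u$, reset on
entering $t_1$, with invariant $u\le0$ in $\mathit{join}$, $t_1$ and $t_2$. So
workers join at time $0$ and a broadcast takes no time. Say that a clock $x$ has
\emph{period} $\pi$ if each non-initial location has the invariant $x\le\pi$ and
an unguarded self-loop that resets $x$ at $x=\pi$. The controller gets a clock
$z$ of period $2$. It may enter $t_1$ only if $0<z<1$, and the value of $z$ is
the datum $d$. Any datum can be sent by waiting. Each register is a clock $x$ of
period $2$, and storing is resetting. During a broadcast, the register is
smaller than $d$ iff $0<x<1$, larger iff $1<x<2$, and equal iff $x\in\{0,2\}$.
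So comparisons are clock constraints. \qed
\end{proof}

\begin{theorem}[\bf Lower Bound Theorem]
\label{th:lower}
For every $D\ge1$ there are templates $U_1,U_2$, with neutral initial locations,
for which every cutoff of $\phi_0$ has $c_2\ge2^{2^D}$. They can be chosen
without clocks and with $O(D)$ locations. They can also be chosen integer-reset,
with $O(1)$ locations and clocks and largest constant $D+1$. Deciding whether
$\phi_0$ holds in all networks of two templates with neutral initial locations
is \textsc{expspace}-hard without clocks and \textsc{2-expspace}-hard with
integer resets.
\end{theorem}
\begin{proof}
Let $\mathcal M$ be a three-counter machine whose counters, starting from $0$,
never exceed $2^{2^D}$. By the standard simulation of tapes by counters
\cite{FMR68}, acceptance by such machines is \textsc{expspace}-hard for $D$ in
unary and \textsc{2-expspace}-hard for $D$ in binary. We build a program without
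registers.

Put $L_0=1$ and $L_{j+1}=(L_j+1)^2$, so that $L_j+1\ge2^{2^j}$. There are levels
$0,\dots,D$, and level $j$ has three groups of workers $X_j,Y_j,W_j$. It is
\emph{full} if each of its groups has exactly $L_j+1$ workers. A worker stores
its group, a bit, a mark and a return address. To \emph{mark a group} means to
mark its workers and unmark the others of its level. We define two procedures.
\begin{itemize}
\item $\Flip_j(Z,\beta)$, for a group $Z$ of level $j$ and a bit $\beta$: mark
$Z$; let at most one worker of $Z$ with bit $\beta$ flip its bit and lose its
mark; call $\Clear_j$.
\item $\Clear_0$: unmark at most one worker of level $0$.
\item $\Clear_{j+1}$: set the bits of $X_j$ to $1$, and then repeat the
following any number of times. Execute $\Flip_j(X_j,1)$ and set the bits of
$Y_j$ to $1$. Then, any number of times, execute $\Flip_j(Y_j,1)$ and unmark at
most one worker of level $j+1$.
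\end{itemize}
Every $\Clear_j$ ends with a letter that is blocked by marked workers of level
$j$, and then returns. The controller has only one copy of $\Clear_j$. A call
broadcasts its return address, which the workers of level $j$ store. To return,
the controller guesses an address, and these workers block a wrong guess. So the
return is correct whenever level $j$ is nonempty.

We claim that, if the levels below $j$ are full, then $\Clear_j$ can reach its
return iff at most $L_j$ workers of level $j$ are marked. Moreover it changes no
bit or address on levels $j$ and above, and no mark above level $j$. This is
clear for $j=0$. Suppose that it holds for $j$ and that level $j$ is full too.
Then $\Flip_j(Z,\beta)$ marks $L_j+1$ workers, so it can be completed iff one
worker really flips its bit. Hence in $\Clear_{j+1}$ each of the two nested
loops can run up to $L_j+1$ times and no more. So up to $L_{j+1}$ marks can be
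removed, and no more. This proves the claim.

The main program has three phases.
\begin{enumerate}
\item For $j=0,\dots,D$, workers without a group may join a group of level $j$.
Groups never change afterwards.
\item For $j=0,\dots,D$ and each group of level $j$: mark the group, unmark at
most one worker of the level, and call $\Clear_j$. Then enter $\ready$.
\item Choose one of two options. The first is to mark some group, call $\Clear$
for its level, and enter $\done$. The second is to set the bits of level $D$ to
$0$, run $\mathcal M$, and enter $\done$ if it accepts. Here a counter is the
number of bits $1$ in a group of level $D$. It is changed by $\Flip_D$ and
tested for zero by blocking.
\end{enumerate}

Suppose that some level is not full, and let $j$ be the least one. If a group of
level $j$ has more than $L_j+1$ workers, then levels $0,\dots,j$ are nonempty.
So Phase~2 returns correctly from every call until it checks such a group, and
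it cannot pass that check. Thus $\ready$ is never reached. Otherwise some group
of level $j$ has at most $L_j$ workers, and the first option leads to $\done$
from every configuration in $\ready$.

If all levels are full, then $\ready$ is reachable, the first option fails, and
the second simulates $\mathcal M$ exactly. By Lemma~\ref{lem:sim}, for $n_1\ge1$
the formula $\phi_0$ therefore fails iff
\[
n_2\ \ge\ 3\sum_{j=0}^D(L_j+1)
\quad\text{and $\mathcal M$ does not accept.}
\]
This gives \textsc{expspace}-hardness. A fixed rejecting $\mathcal M$ gives the
bound on cutoffs, with $O(D)$ locations.

For the integer-reset version, note that the program is uniform in the level.
The controller only changes its current level by $\pm1$ and compares it with $0$
and $D$. A worker only needs to know whether the current level is its own. Let
the current level be the elapsed time modulo $D+1$. The controller has a clock
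$u$ with invariant $u\le0$ in all non-initial locations, except that to go up or
down a level it waits until $u=1$ or $u=D$, respectively, and resets $u$. It
recognizes levels $0$ and $D$ by a clock of period $D+1$. A worker has a clock
$x$ of period $D+1$, which it resets on joining a group. The current level is
then its own iff $x\in\{0,D+1\}$. A second worker clock $y$, of period $1$,
supplies the conjunct $y=0$ for that reset. These templates are integer-reset,
have size polynomial in $|\mathcal M|+\log D$, and run the same program. \qed
\end{proof}

\begin{theorem}[\bf Undecidability Theorem]
\label{th:undecidable}
Consider templates $U_1,U_2$ with neutral initial locations and unrestricted
resets. In each of the following cases it is undecidable whether the formula
holds in all networks, and no cutoff can be computed:
\begin{enumerate}
\item[(i)] $U_2$ has two clocks and the formula is $\phi_0$;
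\item[(ii)] $U_2$ has one clock and the formula is a flat formula whose only
temporal operator is $\EF$.
\end{enumerate}
The same holds if $n_1$ is fixed to $1$.
\end{theorem}
\begin{proof}
For a single network these formulae can be checked on its region graph. So it
suffices to prove undecidability. We use Lemma~\ref{lem:sim}.

(i) Let $\mathcal M$ be a deterministic three-counter machine that either halts
or has unbounded counters. Halting is undecidable for such machines, since the
third counter can count the steps of a two-counter machine.

A worker has three bits, initially $0$, and two registers, its \emph{name} and
its \emph{link}. The controller has two registers, the \emph{head} and the
\emph{cursor}. It first broadcasts increasing data, each of which is stored as a
name by at most one unnamed worker. Unnamed workers block the end of this phase.
It then broadcasts arbitrary data, which workers may store as links, stores a
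datum as its head, and enters $\ready$. This defines a finite list of values. It
begins with the head, and continues from the name of a worker to its link if the
link is larger.

The controller now simulates $\mathcal M$, with one sweep of the list per
instruction. Counter $j$ is the number of cells whose $j$-th bit is $1$. At each
cell the controller broadcasts the cursor, with a guess of the cell's bits,
their new values, and a guess of whether the list continues. If it continues,
the controller broadcasts a guess of the link, which becomes the cursor. The
worker with the name in question, if there is one, blocks wrong guesses and
updates its bits. An increment that finds no bit $0$ leads to $\done$.

Suppose that $\mathcal M$ does not halt. From any configuration in $\ready$ the
controller can guess correctly. If the list ends in a value that is nobody's
name, it treats this value as a last cell and guesses its bits consistently.
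Some counter eventually overflows, so $\phi_0$ holds. Suppose instead that
$\mathcal M$ halts, with counters at most $n$ for some $n\ge1$. Then $n$ workers
can form a list of length $n$. On this list every guess is checked and no
counter overflows, so $\phi_0$ fails.

(ii) Take an instance $(w^1_e,w^2_e)_e$ of Post's correspondence problem, with
nonempty words. A worker has one register. It first chooses a label
$(\sigma,e,p)$, where $\sigma\in\{1,2\}$ is its \emph{side} and $p$ is a
position in $w^\sigma_e$. Its \emph{letter} is the letter at that position. The
controller broadcasts arbitrary data, which workers may store, and enters
$\ready_1$.

From there it may perform any number of \emph{shifts} and enter $\ready_2$,
without returning to $\ready_1$. In a shift it broadcasts $d$ and then $d'$. A
worker of side $2$ with value $d$ stores $d'$. Every other worker of side $2$
blocks unless its value is below both data or above both. Shifts preserve the
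order within each side. Distinct values in $(0,1)$ on side $2$ can be taken to
any values in $(0,1)$ in the same order: first move those that must increase,
from the largest down, and then those that must decrease, from the smallest up.

From $\ready_t$, $t\in\{1,2\}$, the controller may also broadcast one datum $d$
and stop in a state $\mathit{probe}_t$. Each worker then becomes $\mathit{low}$
if its value is at most $d$, and $\mathit{high}$ otherwise. Let $i_0$ denote the
controller. In $\ready_t$, the formula
\[
\EF\bigl(\mathit{probe}_t(i_0)\wedge\mathit{low}(i)\wedge\mathit{high}(j)\bigr)
\]
holds iff worker $i$ has a smaller value than worker $j$. So in these two states
we can express every first-order statement about the labels of the workers and
the order of their values.

Let $\alpha_1$ say that the values are distinct and that the labels, read in
increasing order, form a nonempty concatenation of blocks
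\[
(1,e,1)\cdots(1,e,|w^1_e|)\,(2,e,1)\cdots(2,e,|w^2_e|).
\]
This is first-order, as it only constrains the first label, the last label and
adjacent labels. Let $\alpha_2$ say that every worker shares its value and its
letter with a worker of the other side. Consider
\[
\bigwedge_{i_0}\neg\EF\Bigl(\ready_1(i_0)\wedge\alpha_1\wedge
\EF\bigl(\ready_2(i_0)\wedge\alpha_2\bigr)\Bigr).
\]
Under $\alpha_1$ the two sides spell $w^1_{e_1}\cdots w^1_{e_r}$ and
$w^2_{e_1}\cdots w^2_{e_r}$, and every nonempty sequence $e_1,\dots,e_r$ arises
in a large enough network. Shifts can establish $\alpha_2$ only if the two words
are equal. If they are equal and the values were chosen in $(0,1)$, shifts do
establish it. So the formula holds in all networks iff the instance has no
solution. \qed
\end{proof}

\begin{remark}
Flatness cannot simply be dropped either, even without clocks. Represent
counters by groups of workers with one bit each. After each step in which at
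most one worker flips its bit, let the controller pass through a state
$\mathit{check}$, and let the worker remember that it has just flipped. An until
with left argument $\mathit{check}(i_0)\to\bigvee_j\mathit{flipped}(j)$ turns
``at most one'' into ``exactly one''. It therefore expresses that a counter
machine halts within the available space. This is the known undecidability of
conjunctive and disjunctive tests combined \cite{EK03}.
\end{remark}

\section{Case Study}

In \cite{SS14}, Fischer's protocol is modelled by a template with four
locations, and three formulae are checked with the cutoff $9$.
Theorem~\ref{th:linear} gives the following cutoffs for the same template.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\textit{Formula}&\textit{Cutoff}&\textit{Case}\\[2pt]
$\bigwedge_i\EF\,\mathit{cs}(i)$&$1$&(iv)\\
$\bigwedge_{i\ne j}\AG\,\neg(\mathit{cs}(i)\wedge\mathit{cs}(j))$&$2$&(i)\\
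$\bigwedge_iA\mathcal F\,\mathit{cs}(i)$&$7$&(iii)
\end{tabular}
\end{center}
In the second line $A$ may be replaced by $A_\fin$: a violation shows up in a
finite prefix, and every finite computation extends to an infinite or deadlocked
one. In the third line the cutoff drops to $1$ if only divergent computations
count. The protocol resets its clock at arbitrary times, so
Theorem~\ref{th:branching} applies only to its discrete-time version.

\section{Conclusions}

For a single path quantifier, conjunctive timed networks have smaller cutoffs
than those of \cite{SS14}, and the universal cases need no assumption on initial
locations. With integer resets, cutoffs exist for all regular flat formulae,
again without that assumption. They are doubly exponential in the number of
local states, already for a fixed formula with two path quantifiers. With
unrestricted resets they cannot be computed.

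Two questions remain open here. The first is whether $\phi_0$ is decidable for a
controller and one-clock workers with unrestricted resets;
Theorem~\ref{th:undecidable} needs either a second clock or a deeper formula.
The second is which natural classes of protocols have branching-time cutoffs
small enough for a model checker.

\end{document}
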